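\documentclass[preprint,11pt]{elsarticle}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\def\RR{\mathbb{R}}
\def\Xfree{\mathcal{X}_{\mathit{free}}}
\def\Xgoal{\mathcal{X}_{\mathit{goal}}}
\def\Uadm{\mathcal{U}_{\mathsf{adm}}}
\def\xinit{x_{\mathit{init}}}
\def\xgoal{x_{\mathit{goal}}}
\def\INT{\textsc{Interpolate}}
\def\dP{d_P}
\newcommand\norm[1]{\|#1\|}

\begin{document}
\begin{frontmatter}

\title{Completeness of Fully Actuated Kinodynamic Planning with State-based
Steering from Few Kinetic Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kinodynamic RRT with state-based steering keeps a sample only if one of its
nearest nodes can be joined to it within the actuation limits. Caron, Pham and
Nakamura gave a completeness theorem for state-based steering, but its proof
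needs a designated node to remain available as a parent, which nearest-neighbor
selection does not guarantee. We prove completeness with nearest-neighbor
selection for fully actuated systems with a bounded open free space and an open
goal region. The interpolation must join states exactly and satisfy a volume
condition, which an explicit cubic meets in every dimension. If neighbors are
ranked by a \emph{kinetic} distance, such as the time-plus-energy cost of a
double integrator, a constant number of them suffices. The constant depends on
the problem, the interpolation and the distance. Hence any number of neighbors
tending to infinity, however slowly, works for the whole class, and an example
shows that no bounded number does. With the Euclidean distance,
$N^{1/3}\log^2N$ neighbors at iteration $N$ suffice. The solution needs neither
smoothness nor clearance in control space.
\end{abstract}

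\end{frontmatter}

\section{Introduction}

A randomized planner is \emph{probabilistically complete} when, on every
solvable problem, its failure probability vanishes as the number of iterations
grows. Under kinodynamic constraints this property is sensitive to details of
the algorithm: the Rapidly-exploring Random Tree (RRT)~\cite{lavalle} has it
with some extension rules~\cite{kleinbort} and loses it with
others~\cite{kunz2015}. A proof therefore has to account for every subroutine,
including the one that selects parents.

For planners that interpolate between states, the reference result is the
theorem of Caron, Pham and Nakamura~\cite{caron}. It concerns fully actuated
systems, smooth solutions with clearance in control space, and
\emph{second-order continuous} (SOC) interpolations. Its proof shows that a
node near one point of the solution can be joined to any sample near a slightly
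later point. This gives completeness if the planner tries that node, for
instance because it tries all nodes within a fixed radius. An RRT tries only
the few nearest ones. As the tree grows, the useful node can be displaced by
closer nodes that cannot reach the sample.

We prove that a \emph{constant}, problem-dependent number of nearest neighbors
is nevertheless enough, provided the distance has the scaling of second-order
dynamics (Section~\ref{sec:theorem}). The theorem also allows obstacles and
measurable controls that saturate the actuators. A second theorem treats the
Euclidean distance, with at most $N^{1/3}\log^2N$ neighbors. In
Section~\ref{sec:practice} we verify the assumptions for explicit
interpolations and distances, and show that no single constant serves the whole
class.

\section{Background}

\subsection{Kinodynamic Constraints}

We consider $n$ degrees of freedom, with states $x=(q,v)\in\RR^{2n}$ and
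dynamics
\begin{equation}\label{eq:dyn}
  \dot q=v,\qquad \dot v=f(x,u),\qquad u\in\Uadm\subset\RR^n .
\end{equation}
Obstacles and velocity limits define a bounded open set
$\Xfree\subset\RR^{2n}$. The task is to drive the system inside $\Xfree$ from
$\xinit$ to an open set $\Xgoal$. Since accelerations are bounded, a state can
quickly reach only part of its neighborhood, so the nearest node need not be a
usable parent.

\subsection{Randomized Planners and Steering}

Algorithm~\ref{algo} is the planner of~\cite{caron} with the choice of parents
made explicit. The routine $\INT(x,y)$ either fails or returns a trajectory
that starts at the state $x$ and ends exactly at the state $y$. Its controls
are recovered by inverse dynamics. Nodes are ranked by a nonnegative function
$\dP$, which need not be symmetric. Ties are broken arbitrarily, and all nodes
are used while there are fewer than $k_N$.

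\begin{algorithm}
\caption{$k_N$-nearest planner with state-based steering}\label{algo}
\begin{algorithmic}[1]
\STATE $V\leftarrow\{\xinit\}$
\FOR{$N=1,2,\dots$}
  \STATE draw $y$ uniformly from $\Xfree$, independently of the past
  \STATE $P\leftarrow$ the $k_N$ nodes $x\in V$ with smallest $\dP(x,y)$
  \IF{$\INT(x,y)$ is admissible for some $x\in P$}
    \STATE add $y$ to $V$, with an edge from one such $x$
  \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our two theorems hold, with the same proofs, if $P$ is any set of nodes
\emph{containing} the $k_N$ nearest. In particular they cover the planner that
tries every node.

\subsection{Previous works}

For control-based steering, Kleinbort et al.~\cite{kleinbort} established the
completeness of RRT with one nearest neighbor and random controls and
durations. There the sample only selects the node to expand, and the new edge
need not reach it. Their argument thus does not apply to Algorithm~\ref{algo}.

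For steering between states, Kunz and Stilman~\cite{kunz2014} treat joint
acceleration limits, for which minimum-time connections can be computed. Atreya
and Biswas~\cite{atreya} select all parents below a threshold on the system's
optimal cost. Both rely on the optimal control problem of the system itself.
The interpolation and distances that we propose depend on neither $f$ nor
$\Uadm$.

Webb and van den Berg~\cite{webb} and Schmerling et al.~\cite{schmerling} study
linear dynamics with a time-plus-energy cost. For unconstrained controls, the
latter show that a large sample set contains waypoints tracing any trajectory
with clearance, using neighborhoods whose population grows with the sample
size. Duong et al.~\cite{duong} carry this kind of result to differentially
flat systems. Tracing does not settle our question, because
Algorithm~\ref{algo} discards a sample that arrives before its parent. Solovey
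et al.~\cite{solovey2020} pointed out the role of sample order in geometric
RRT*, and handled it with a radius that contains polynomially many nodes.
Constant expected degree is known to suffice for \emph{geometric}
roadmaps~\cite{solovey2018}, where all samples are kept and edges are
reversible. We know of no earlier completeness proof for Algorithm~\ref{algo}
with boundedly many neighbors and general torque-limited dynamics.

Our proofs borrow several classical ideas. Anisotropic neighborhoods appear in
\cite{karaman2013,schmerling}. Invariance of a closed set is tested on its
exterior normals, as in the theorem of Bony and Brezis~\cite{bony,brezis}.
Extreme nodes are selected with a conical penalty, as in Ekeland's
principle~\cite{ekeland}. The induction on scales that tolerates one failure
follows the pattern of multiscale analysis~\cite{dreifus}.

\subsection{Terminology}

All maps are Borel measurable, $\norm\cdot$ is the Euclidean norm, and $\mu$ is
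the uniform probability on $\Xfree$. A \emph{trajectory} is a curve $\gamma$ in
$\RR^n$ with Lipschitz derivative. It is \emph{admissible} if its state
$(\gamma,\dot\gamma)$ stays in $\Xfree$ and satisfies \eqref{eq:dyn} almost
everywhere for some measurable control. A \emph{solution} is an admissible
trajectory from $\xinit$ to $\Xgoal$.

For $x=(q,v)$ and $y=(q',v')$, write $\Delta q=q'-q$, $\Delta v=v'-v$ and
$\bar v=(v+v')/2$. Define
\begin{align*}
 \varrho(x,y)&:=\min_{h\in\RR}\ \max\big\{|h|,\ \norm{\Delta v},\
     \norm{\Delta q-h\bar v}^{1/2}\big\},\\
 m(x,r)&:=r^{3n-1}(\norm v+r),
\end{align*}
and let $B(x,r):=\{y\in\Xfree:\varrho(x,y)\le r\}$. Taking $h=0$ shows that
sets of small Euclidean diameter have small $\varrho$-diameter.

\section{Completeness Theorem}\label{sec:theorem}

\subsection{System assumptions}

\begin{assumption}[Full actuation]\label{a:sys}
The function $f$ is locally Lipschitz. For each $x$, the map $u\mapsto f(x,u)$
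is a bijection of $\RR^n$, whose inverse $f^{-1}(x,a)$ is continuous in
$(x,a)$. The set $\Uadm$ is compact and is the closure of its interior.
\end{assumption}

This holds for a manipulator $M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u$ with smooth
coefficients, invertible inertia and a box of admissible torques.

\subsection{Interpolation and distance assumptions}

The next two assumptions refer to an open set $O\subset\Xfree$, which will only
have to contain the states of one solution. The first asks that any prescribed
acceleration be approximately produced on a substantial set of targets.

\begin{assumption}[Second-order density]\label{a:int}
For every compact $Q\subset O\times\RR^n$ and every $\theta>0$, there is
$c_1>0$ with the following property. For $(x,a)\in Q$ and $0<h\le c_1$, the set
of $y$ such that $\INT(x,y)$ has duration in $[c_1h,h]$ and acceleration within
$\theta$ of $a$ almost everywhere has volume at least $c_1m(x,h)$.
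\end{assumption}

\begin{assumption}[Kinetic distance]\label{a:dist}
For every compact $Q\subset O$ and every $A>0$, there is $C\ge1$ such that, for
$x\in\Xfree$ and $y\in Q$:
\begin{enumerate}
\item[(i)] if $\dP(x,y)\le1/C$, then $\varrho(x,y)\le C\,\dP(x,y)$;
\item[(ii)] if a trajectory of duration at most $h\le1/C$ and acceleration
bounded by $A$ leads from $x$ to $y$, then $\dP(x,y)\le Ch$.
\end{enumerate}
\end{assumption}

\subsection{Completeness theorem}

We use three lemmas, whose proofs are in~\ref{app}.

\begin{lemma}\label{l:metric}
The function $\varrho$ is a metric. There are constants $L$ and $C_0$ such that
$\norm{x-y}\le L\varrho(x,y)$ and $\mu(B(x,r))\le C_0\,m(x,r)$ for all
$x,y\in\Xfree$ and $r>0$.
\end{lemma}

The other two say that the tree cannot stall in a region where it is able to
climb a potential $\varphi$. They apply to any \emph{growth process}. By this
we mean a finite set of nodes in $\Xfree$ that is offered independent samples
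of law $\mu$, and inserts or discards each one without knowledge of later
samples.

\begin{lemma}\label{l:growth}
For each $c\in(0,1]$ there is $k_0=k_0(n,C_0,c)$ with the following property.
Let $\varphi:\Xfree\to\RR$ be $1$-Lipschitz for $\varrho$, and let
$W\subset\Xfree$ have $\varrho$-diameter at most $r_0$, where $r_0>0$. Suppose
that for all $x\in W$ and $0<r\le r_0$ there is a set $G(x,r)\subset B(x,r)$
such that
\begin{enumerate}
\item[(G1)] $\mu(G(x,r))\ge c\,m(x,r)$;
\item[(G2)] $\varphi\ge\varphi(x)+cr$ on $G(x,r)$;
\item[(G3)] a sample in $G(x,r)$ is inserted whenever $x$ is a node and
$B(x,r)$ contains at most $k_0$ nodes.
\end{enumerate}
Then for each $b\in\RR$, almost surely, if the process ever has a node with
$\varphi\ge b$, it eventually has such a node outside $W$.
\end{lemma}

\begin{lemma}\label{l:euclid}
Let $D\ge2n$, and consider a growth process started from one node. The
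conclusion of Lemma~\ref{l:growth} also holds when balls, diameters and
Lipschitz constants are Euclidean, (G1) is replaced by
$\mu(G(x,r))\ge cr^D$, and (G3) holds for the $N$-th sample, for all large $N$,
with $N^{1-2n/D}\log^2N$ in place of $k_0$.
\end{lemma}

The idea behind both lemmas is that a recently entered region has received few
samples. Its nodes are thus nearest neighbors of distant samples, and can take
long steps. Long steps have large target sets and occur sooner, so the next
region is entered faster and is sparser still.

\begin{theorem}\label{th:main}
Let Assumption~\ref{a:sys} hold. Suppose that there is a solution whose states
lie in an open set $O$ on which Assumptions~\ref{a:int} and~\ref{a:dist} hold.
Then there is a finite $k_0$, depending on the problem, the interpolation and
the distance, such that Algorithm~\ref{algo} almost surely finds a solution
whenever $k_N\ge k_0$ for all large $N$. In particular, it does so whenever
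$k_N\to\infty$.
\end{theorem}

\noindent\emph{Proof.} Let $K$ be the closure of the set of all nodes ever
created. It is compact and contains $\xinit$. We will show that a solution
cannot move far from $K$.

\paragraph{Gaining clearance}
Since $\Uadm$ is compact and is the closure of its interior, the control of the
given solution is a uniform limit of measurable controls that take finitely
many values, all interior. By Gronwall's inequality the corresponding state
curves converge uniformly. One of them, $\xi=(\gamma,\dot\gamma)$ on $[0,t_f]$,
therefore stays in $O$ and ends in $\Xgoal$. For almost every $t$, the pair
$(\xi(t),\ddot\gamma(t))$ lies in a fixed compact subset $Q_0$ of the open set
\[
 \mathcal A:=\{(x,a):x\in O,\ f^{-1}(x,a)\in\operatorname{int}\Uadm\}.
\]
Let $Q_j$ be the closed $j\beta$-neighborhood of $Q_0$. Choose $\beta>0$ so
that $Q_3\subset\mathcal A$ and $\Xgoal$ contains the Euclidean ball of radius
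$\beta$ around $\xi(t_f)$. Set $\theta:=\beta e^{-t_f}/2$.

\paragraph{Local growth}
For $z\ne x$, write $\nu_z(x):=(z-x)/\norm{z-x}$. Call $(z,a,W,s)$ a
\emph{test} if $W$ is an open Euclidean ball at distance at least $s>0$ from
$z\in\RR^{2n}$, and
\[
 (x,a)\in Q_2,\qquad \nu_z(x)\cdot(v,a)>\theta
 \qquad\text{for all }x=(q,v)\in W.
\]
Put $\varphi:=-\norm{\cdot-z}/L$, which is $1$-Lipschitz for $\varrho$ by
Lemma~\ref{l:metric}. We claim that (G1)--(G3) hold for $r\le r_0(s)$, with a
constant $c$ that is the same for all tests.

Take $c_1$ from Assumption~\ref{a:int} for $Q_2$ and the tolerance $\theta/4$.
Take $C$ from Assumption~\ref{a:dist} for the states of $Q_3$ and a bound $A$
on its accelerations. Given $x\in W$ and $r$, let $h:=r/(2C^2)$ and let
$G(x,r)$ be the set of targets in Assumption~\ref{a:int}.

An interpolation from $x$ to $y\in G(x,r)$ keeps its state within $O(h)$ of
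$x$, and its acceleration within $\theta/4$ of $a$. If $r_0(s)$ is small
enough, its state-acceleration pairs lie in $Q_3$, so it is admissible, and its
distance to $z$ decreases at rate at least $\theta/2$. Hence
\[
 \varphi(y)-\varphi(x)\ge\frac{\theta c_1}{4LC^2}\,r,\qquad
 \mu(G(x,r))\ge\frac{c_1\,m(x,r)}{(2C^2)^{3n}\operatorname{vol}\Xfree}.
\]
This gives (G1) and (G2), and fixes $c$ and $k_0=k_0(n,C_0,c)$.

Next, $\dP(x,y)\le Ch$ by Assumption~\ref{a:dist}(ii). By (i), every state $w$
with $\dP(w,y)\le\dP(x,y)$, including $x$, satisfies
$\varrho(w,y)\le C^2h=r/2$. Thus $y$ and all such $w$ lie in $B(x,r)$. If $x$
is a node and this ball has at most $k_N$ nodes, then $x$ is tried as a parent
and $y$ is inserted. So (G3) holds for the growth process that starts at an
iteration beyond which $k_N\ge k_0$.

\paragraph{Exterior normals of $K$}
Almost surely, the conclusion of Lemma~\ref{l:growth} holds simultaneously for
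all rational $b$ and all tests with rational data in which $W$ has
$\varrho$-diameter at most $r_0(s)$. On this event we claim that
\begin{equation}\label{eq:normal}
 \nu_{z_0}(x)\cdot(v,a_0)\le\theta
\end{equation}
whenever $z_0\notin K$, the state $x=(q,v)$ is a Euclidean nearest point of $K$
to $z_0$, and $(x,a_0)\in Q_1$.

Suppose not. Moving $z_0$ halfway to $x$ preserves $\nu_{z_0}(x)$ and makes $x$
the unique nearest point. Fix a rational $s\in(0,\norm{z_0-x}/2)$, a rational
$a$ close to $a_0$, and a small rational ball $W\ni x$ of $\varrho$-diameter at
most $r_0(s)$. By continuity, $(z,a,W,s)$ is a test for all $z$ near $z_0$. The
compact set $K\setminus W$ is strictly farther from $z_0$ than $x$ is. We can
thus choose rational $z$ and $b$ such that $\varphi(x)>b$ and $\varphi<b$ on
$K\setminus W$. Then some node has $\varphi\ge b$ and no node outside $W$ does,
which contradicts Lemma~\ref{l:growth}.

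\paragraph{Conclusion of the Proof}
Let $d(t)$ be the Euclidean distance from $\xi(t)$ to $K$. It is Lipschitz and
$d(0)=0$. Consider a time at which $d$ and $\xi$ are differentiable,
$(\xi(t),\ddot\gamma(t))\in Q_0$ and $0<d(t)\le\beta$. Let $x=(q,v)\in K$ be
nearest to $\xi(t)$, so that $(x,\ddot\gamma(t))\in Q_1$. The function
$\norm{\xi(\cdot)-x}$ is at least $d$ and equals it at $t$. By
\eqref{eq:normal},
\[
 \dot d(t)=\nu_{\xi(t)}(x)\cdot(\dot\gamma(t),\ddot\gamma(t))
 \le\theta+\norm{\dot\gamma(t)-v}\le\theta+d(t).
\]
Also $\dot d=0$ almost everywhere on $\{d=0\}$. Gronwall's inequality gives
$d(t)\le\theta(e^t-1)<\beta/2$ as long as $d\le\beta$, hence on all of
$[0,t_f]$. So $K$ meets the open set $\Xgoal$, which therefore contains a
node.~$\blacksquare$

\begin{theorem}\label{th:euclid}
Let Assumption~\ref{a:sys} hold, and let $\dP$ be the Euclidean distance.
Suppose that there is a solution whose states lie in an open set $O$ on which
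Assumption~\ref{a:int} holds. Let $\alpha=(n-1)/(3n-1)$ if the velocity of this
solution never vanishes, and $\alpha=1/3$ otherwise. If
$k_N\ge N^\alpha\log^2N$ for all large $N$, then Algorithm~\ref{algo} almost
surely finds a solution.
\end{theorem}

\begin{proof}
In the first case, replace $O$ by $O\cap\{v\ne0\}$ and set $D=3n-1$. In the
second, set $D=3n$. Then $\alpha=1-2n/D$, and $m(x,h)$ is at least a constant
times $h^D$ on compact subsets of $O$. Repeat the previous proof with
$\varphi=-\norm{\cdot-z}$ and with the Euclidean distance in place of
$\varrho$. After this replacement, Assumption~\ref{a:dist}(i) is trivial, and
(ii) holds because velocities are bounded. Lemma~\ref{l:euclid} then takes the
place of Lemma~\ref{l:growth}.
\end{proof}

\section{Completeness and nearest neighbors in practice}\label{sec:practice}

\subsection{Cubic interpolation}

Caron et al.~\cite{caron} observed that cubics of fixed duration fail on a
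low-torque pendulum. They proposed instead a constant-acceleration
interpolation, SOC1, which is limited to one degree of freedom. Its duration
$\Delta q/\bar v$ extends to any dimension by projection:
\begin{equation}\label{eq:T}
 T:=\frac{\Delta q\cdot\bar v}{\norm{\bar v}^2}.
\end{equation}
Call \emph{projected cubic} the cubic that joins the two states in time $T$,
with failure declared if $\bar v=0$ or $T\le0$. For $n=1$ it is SOC1.

\begin{prop}\label{p:cubic}
The projected cubic satisfies Assumption~\ref{a:int} on $O=\Xfree$, for every
$n$. Any SOC interpolation that joins states exactly satisfies it on
$\Xfree\cap\{v\ne0\}$.
\end{prop}

\begin{proof}
Fix a small $\eta\le1/8$, and consider the targets with $\bar v\ne0$ and
\begin{equation}\label{eq:targets}
\begin{gathered}
 \norm{\Delta v-ah}\le\eta h,\qquad \Delta q=T\bar v+w,\\
 (1-\eta)h\le T\le h,\qquad w\perp\bar v,\qquad\norm w\le\eta h^2 .
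\end{gathered}
\end{equation}
This $T$ agrees with \eqref{eq:T}. The acceleration of the cubic is
\[
 \ddot\gamma(t)=\frac{\Delta v}{T}+\frac{6(T-2t)}{T^3}\,w ,
\]
which is within $(10+2\norm a)\eta$ of $a$, hence within $\theta$ for small
$\eta$.

For fixed $v'$, the positions in \eqref{eq:targets} form a cylinder whose
volume is a constant times $h^{2n-1}\norm{\bar v}$. As $v'$ varies, $\bar v$
covers, up to one point, the ball of center $v+ah/2$ and radius $\eta h/2$. By
convexity and symmetry, the mean of $\norm{\bar v}$ on this ball is at least
$\max\{\norm{v+ah/2},\eta h/4\}$, which is at least a constant times
$\norm v+h$. Integrating over $v'$ gives a volume of at least a constant times
$m(x,h)$.

For an SOC interpolation, the defining conditions of~\cite{caron} are that the
state stays within $O(\norm{y-x})$ of $x$, and the acceleration within
$O(\norm{y-x})$ of $\norm v\Delta v/\norm{\Delta q}$. Let $\norm v$ be bounded
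below. On the targets \eqref{eq:targets} we have $\norm{y-x}=O(h)$ and
$\norm{\Delta q}/\norm v=T(1+O(h))$. The acceleration is therefore
$\Delta v/T+O(h)$. The velocity stays within $O(h)$ of $v$, so the duration is
$T(1+O(h))$. Using these targets with $h/2$ in place of $h$ gives the claim.
\end{proof}

\subsection{Kinetic distances}

Let $J(x,y)$ be the infimum of $\int(1+\norm{\ddot\gamma}^2)\,dt$ over all
trajectories from $x$ to $y$, with obstacles and control bounds ignored. This
is the cost used in~\cite{webb,schmerling}, for a double integrator.

\begin{prop}\label{p:dist}
Both $\varrho$ and $J$ satisfy Assumption~\ref{a:dist} on $\Xfree$. For $n=1$,
the Euclidean distance satisfies it on $\Xfree\cap\{v\ne0\}$.
\end{prop}

\begin{proof}
A trajectory of duration $T$ satisfies
\[
 \Delta v=\int_0^T\ddot\gamma\,dt,\qquad
 \Delta q-T\bar v=\int_0^T(T/2-t)\,\ddot\gamma\,dt .
\]
If $\norm{\ddot\gamma}\le A$, then $\varrho\le(1+A)T$ and $J\le(1+A^2)T$, which
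gives (ii). If its cost is $j$, then $T\le j$ and
$\int\norm{\ddot\gamma}\le j/2$. Hence $\varrho\le J$, which gives (i). For the
Euclidean distance, (ii) follows from the bound on velocities. When $n=1$,
taking $h=\Delta q/\bar v$ in the definition of $\varrho$ gives (i) away from
$v=0$.
\end{proof}

Thus the projected cubic, with $\dP=\varrho$ or $J$ and any $k_N\to\infty$,
almost surely solves every solvable problem satisfying Assumption~\ref{a:sys}.
This includes solutions that start at rest or reverse direction.

The same planner reaches an exact goal state, as asked in~\cite{caron}, if each
new node is also steered to $\xgoal$ and some admissible trajectory to $\xgoal$
keeps its control at a positive distance from $\partial\Uadm$. Indeed, adding
small cubics with zero initial state to that trajectory shows that all states
near $\xgoal$ are reachable. Choose $a\ne0$ with $f^{-1}(\xgoal,a)$ interior to
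$\Uadm$, and let $x_h$ be the state that acceleration $a$ brings to $\xgoal$ in
time $h$. For small $h$, the state $x_h$ is reachable, $\bar v\ne0$, and the
projected cubic from $x_h$ is this arc. By continuity, steering to $\xgoal$
succeeds from a neighborhood of $x_h$, which we take as $\Xgoal$.

\subsection{Bounded numbers of neighbors}

The constant $k_0$ cannot be uniform over the class of Theorem~\ref{th:main}.

\begin{prop}\label{p:lower}
For every $k$ there are a solvable one-degree-of-freedom problem, an
interpolation and a distance satisfying
Assumptions~\ref{a:sys}--\ref{a:dist} on $\Xfree$, for which
Algorithm~\ref{algo} never finds a solution if $k_N\le k$ for all $N$.
\end{prop}

\begin{proof}
Let $M=2k+3$ and $\ddot q=u\in[-1,1]$. Take $\Xfree=(-1,M+1)\times(1,2)$,
$\xinit=(0,3/2)$ and $\Xgoal=\Xfree\cap\{q>M\}$. The control $u=0$ gives a
solution. Let $S_j=[M^{-j}/2,M^{-j}]$ and $S=\bigcup_{j\ge0}S_j$. The
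interpolation is the projected cubic if $\Delta q\in S$, and fails otherwise.
Let $\dP=\max\{|\Delta q|,|\Delta v|\}$, multiplied by $M$ when
$\Delta q\in S$.

Assumption~\ref{a:dist} holds because $\dP$ is comparable to the Euclidean
distance. For Assumption~\ref{a:int}, given a small $h$, choose
$h'\in[h/M,h]$ with $vh'=\frac34M^{-j}$ for some $j$. The targets
\eqref{eq:targets} for $h'$ then have $\Delta q\in S_j$.

Along a branch of the tree, $q$ increases and $|\Delta v|\le\Delta q$, so we
measure lengths by $\Delta q$. Consider a piece of a branch whose edges all
have length at most $M^{-j}$. Suppose that one of its edges $(x,y)$ has length
in $S_j$ and ends at least $(k+1)M^{-j}$ beyond the start of the piece. For
each $i=1,\dots,k$, the node $y$ then has an ancestor at a distance in
$(iM^{-j},(i+1)M^{-j}]$. These distances are not in $S$, and they are smaller
than $M^{1-j}/2\le\dP(x,y)$. So $x$ was not among the $k$ nearest nodes, a
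contradiction.

Now cut a branch after its last edge with length in $S_0$, cut the remainder
after its last edge with length in $S_1$, and so on. Its total length is at
most $(k+1)\sum_{j\ge0}M^{-j}<M$.
\end{proof}

A nondecreasing sequence $k_N$ therefore gives completeness over the whole
class \emph{if and only if} $k_N\to\infty$. The example is deliberately
contrived, and does not show that a small $k$ fails for natural choices of
interpolation and distance.

\section{Conclusion}

For fully actuated systems, state-based steering remains complete under
nearest-neighbor parent selection, provided the interpolation has second-order
density and enough neighbors are tried. A problem-dependent constant is enough
with a kinetic distance, and $N^{1/3}\log^2N$ is enough with the Euclidean one.
The constant given by our proof is far too large to guide an implementation,
and we give no convergence rate. We do not know whether one neighbor suffices
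for the projected cubic with the cost $J$, or whether the exponents of
Theorem~\ref{th:euclid} can be lowered.

\appendix
\section{Proofs of the lemmas}\label{app}

\subsection*{Proof of Lemma~\ref{l:metric}}

Symmetry follows by changing the sign of $h$, and $\varrho(x,y)=0$ forces
$x=y$. Let $x_0,x_1,x_2$ be states, and let $h_i$ attain
$r_i=\varrho(x_{i-1},x_i)$, with residual
$w_i=q_i-q_{i-1}-h_i(v_{i-1}+v_i)/2$. Then
\[
 q_2-q_0-(h_1+h_2)\frac{v_0+v_2}2
 =w_1+w_2+h_1\frac{v_1-v_2}2+h_2\frac{v_1-v_0}2 .
\]
The norm of this vector is at most $r_1^2+r_2^2+r_1r_2\le(r_1+r_2)^2$, which
gives the triangle inequality.

We have $\norm{x-y}\le\varrho\,(1+\norm{\bar v}+\varrho)$, and the last factor
is bounded on $\Xfree$. Finally, in $B(x,r)$ the velocity lies in a ball of
radius $r$. For each velocity, the position lies within $r^2$ of a segment of
length at most $2r(\norm v+r)$. The volume is thus $O(m(x,r))$. \qed

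\subsection*{Proof of Lemma~\ref{l:growth}}

Let the samples arrive at the times of an independent Poisson process of rate
one. They then form a Poisson process of intensity $\mu\otimes dt$. Write $V_t$
for the set of nodes at time $t$. We say that \emph{escape} has occurred once a
node outside $W$ has $\varphi\ge b$. Before escape, any two nodes with
$\varphi\ge b$ are within distance $r_0$. All distances in this proof refer to
$\varrho$.

\paragraph{Scales}
For $T>0$, define $r_T(x)$ by $m(x,r_T(x))=1/T$. The ball $B(x,r_T(x))$
receives samples at rate at most $C_0/T$. For $\sigma\ge1$, the ratio
$m(x,\sigma r)/m(x,r)$ lies between $\sigma^{3n-1}$ and $\sigma^{3n}$. Hence
\begin{equation}\label{eq:R1}
 \lambda^{1/(3n)}\le\frac{r_T(x)}{r_{\lambda T}(x)}\le\lambda^{1/2}
 \qquad(\lambda\ge1).
\end{equation}
We also have
\begin{equation}\label{eq:R2}
 r_T(y)\le r_T(x)\big(1+\varrho(x,y)/r_T(x)\big)^{1/3}.
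\end{equation}
To see this, put $r=r_T(x)$, $r'=r_T(y)$, $\ell=\varrho(x,y)$, and suppose
$r'>r$. Then
\[
 1<\Big(\frac{r'}r\Big)^{3n-1}=\frac{\norm v+r}{\norm{v'}+r'}
 \le\frac{\norm{v'}+\ell+r}{\norm{v'}+r'}\le\frac{\ell+r}{r'},
\]
where the last step uses that the fraction exceeds one. So
$(r'/r)^{3n}\le1+\ell/r$.

\paragraph{Tips}
For $0<\varepsilon\le1/2$, let
\[
 g_\varepsilon(x,y):=\varphi(y)-\varphi(x)-\varepsilon\varrho(x,y).
\]
This function is $\frac32$-Lipschitz in $y$ and nonincreasing in $\varepsilon$.
It satisfies $g_\varepsilon(x,z)\ge g_\varepsilon(x,y)+g_\varepsilon(y,z)$. Set
\[
 \kappa:=75n+4,\qquad p_0:=1/(4\kappa^2).
\]
A node $x$ is an \emph{$(\varepsilon,T)$-tip} at time $t$ if
\begin{itemize}
\item $\varphi(x)\ge b$ and $g_\varepsilon(x,z)\le0$ for all $z\in V_t$;
\item $r_T(x)\le r_0$ and $B(x,r_T(x))$ contains at most $\kappa$ nodes of
$V_t$.
\end{itemize}
A tip remains one if $\varepsilon$ is increased. We will prove statements of
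the following form.

\begin{quote}
$H(\lambda,\varepsilon,p)$: Let $x$ be an $(\varepsilon,T)$-tip at a stopping
time $\tau$, with $x$ and $T$ determined by time $\tau$. With conditional
probability at least $1-p$, by time $\tau+\lambda T$ either escape has occurred
or some node $y$ has $g_\varepsilon(x,y)\ge\lambda^6r_T(x)$.
\end{quote}

\paragraph{Step 1: the first scale}
\emph{If $\lambda$ is large in terms of $n$ and $c$, and $k_0$ is large in
terms of $n,c,C_0,\lambda$, then $H(\lambda,c/2,p_0)$ holds.}

Write $r=r_T(x)$ and $g=g_{c/2}(x,\cdot)$. Start at time $\tau$ with $y_0=x$
and $\rho_0=r$. Let $y_{i+1}$ be the next sample that falls in $G(y_i,\rho_i)$,
and put $\rho_{i+1}=g(y_{i+1})/2$. Stop when $y_i\notin W$ or
$g(y_i)\ge\lambda^6r$. Until then $\rho_i\le r_0$, because
$g(y_i)\le\varrho(x,y_i)$.

By (G2), $g(y_{i+1})\ge g(y_i)+c\rho_i/2$. So $g(y_1)\ge cr/2$, each later step
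multiplies $g$ by at least $1+c/4$, and there are $O(\log\lambda)$ steps. For
$i\ge1$, the same inequality gives
\[
 \max\{r,\varrho(x,y_i)\}\le\sum_{j<i}\rho_j\le\frac2c\,g(y_i)=\frac4c\,\rho_i .
\]
Hence $m(y_i,\rho_i)\ge(c/8)^{3n}/T$, and by (G1) each step takes expected time
$O(T)$. By Markov's inequality, for large $\lambda$ the sequence stops within
time $\lambda T$ except with probability $p_0/2$.

All the balls $B(y_i,\rho_i)$ that are used lie in $B(x,3\lambda^6r/c)$. This
ball receives on average at most $C_0\lambda(3\lambda^6/c)^{3n}$ samples in
time $\lambda T$. For large $k_0$, it receives at most $k_0-\kappa$ except with
probability $p_0/2$. The ball $B(y_0,\rho_0)$ contains at most $\kappa$ nodes
of $V_\tau$. The later balls contain none, since $g>0$ on them. Outside the two
exceptional events, (G3) thus shows inductively that every $y_i$ is a node. The
last one gives either escape or the required gain.

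\paragraph{Step 2: changing scale}
\emph{There are $\lambda_*$ and $C_*$, depending only on $n$ and $C_0$, such
that for $\lambda\ge\lambda_*$ and
$16\kappa\lambda^{-2/(3n)}\le\varepsilon\le1/2$,}
\begin{equation}\label{eq:step}
 H(\lambda,\varepsilon,p)\ \Longrightarrow\
 H\big(\lambda^4,\ \varepsilon/2,\ \kappa^2p^2+C_*/\lambda\big).
\end{equation}

Let $x_*$ be an $(\varepsilon/2,T_*)$-tip, and put
\[
 r_*=r_{T_*}(x_*),\qquad R=\lambda^{25}r_*,\qquad
 \delta=\frac{\varepsilon}{4\kappa}\ge4\lambda^{-2/(3n)}\ge\frac1\lambda .
\]
We run at most $\kappa$ stages, the first starting from $(x_*,T_*)$. Stage $i$
starts at a stopping time $\tau$ from an $(e,T)$-tip $x\in B(x_*,R)$, where
$e=\varepsilon/2+2(i-1)\delta$ and $T\le\lambda^2T_*$. Note that
$e+2\delta\le\varepsilon$. The stage lasts at most $\lambda T$. It produces a
number $T'$ and a node $y$ such that
\begin{equation}\label{eq:out}
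 g_{e+\delta}(x,y)\ge0,\qquad
 g_{e+2\delta}(y,z)\le0\quad\text{for all current nodes }z .
\end{equation}
We stop as soon as escape occurs, so we assume below that it has not. Write
$r=r_T(x)$, $\ell=\varrho(x,y)$ and $r'=r_{T'}(y)$.

For $|t-\tau|\le\lambda T$, define the moving barrier
\[
 F_t(z):=g_e(x,z)-\Big(1+\frac{t-\tau}{\lambda T}\Big)
          \Big(\frac{\lambda^6r}2+\delta\varrho(x,z)\Big).
\]
It is decreasing in $t$, $2$-Lipschitz in $z$, and nonpositive on $V_\tau$. The
stage is \emph{quick} if a node $y$ with $F_\sigma(y)\ge0$ is created at some
time $\sigma\in(\tau,\tau+\lambda T]$. Otherwise it is \emph{slow}. Since
$F_t(z)\ge g_\varepsilon(x,z)-\lambda^6r$, the hypothesis
$H(\lambda,\varepsilon,p)$ bounds by $p$ the conditional probability of a slow
stage without escape.

\smallskip
\emph{Quick stage.} End the stage at the first such $\sigma$, output that node
$y$, and set $T'=T/\lambda$. All other nodes have $F_\sigma\le0$. So $y$
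maximizes $g_{e'}(x,\cdot)$ over $V_\sigma$ for some
$e'\in[e+\delta,e+2\delta]$, and \eqref{eq:out} follows.

Let $\sigma'=\sigma-T/\lambda^2$. Every node $z$ present at time
$\max\{\tau,\sigma'\}$ has $F_{\sigma'}(z)\le0$, whereas
$F_{\sigma'}(y)\ge\lambda^{-3}(\lambda^6r/2+\delta\ell)$. With
$\omega=\ell/r$, this gives
\[
 \frac{\lambda^3\varrho(y,z)}{r}\ge\frac{\lambda^6}4+\frac\omega{2\lambda}.
\]
On the other hand, \eqref{eq:R1}, \eqref{eq:R2} and the weighted inequality of
arithmetic and geometric means give
\[
 \frac{\lambda^3r'}r\le\lambda^{7/2}(1+\omega^{1/3})
 \le\lambda^{7/2}+\lambda^{23/4}+\frac\omega{3\lambda}.
\]
For large $\lambda$ we get $r'<\varrho(y,z)$. Thus all nodes of $B(y,r')$ were
drawn during the stage, within time $T'/\lambda$ of $y$. Taking $z=x$ also
gives $r'<\ell\le r_0$.

\smallskip
\emph{Slow stage.} End the stage at time $\tau+\lambda T$ and set
$T'=\lambda^2T$. Let $y$ maximize $g_{e+2\delta}(x,\cdot)$ over the nodes, with
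$y=x$ if the maximum is zero. Then \eqref{eq:out} holds, and $y$ is either $x$
or a node created during the stage. By \eqref{eq:R1} and \eqref{eq:R2},
\[
 r'\le\lambda^{-2/(3n)}(r+\ell)\le\delta(r+\ell)/4\le r_0 .
\]
Let $E$ be the event that a sample drawn in $(\tau,\tau+\lambda T]$ falls in
$B(z,2r_{T'}(z))$ for one of the at most $\kappa$ nodes
$z\in V_\tau\cap B(x,r)$. Its conditional probability at time $\tau$ is at most
$\kappa8^nC_0/\lambda$. Suppose that $E$ does not occur.

If $y=x$, then $B(y,r')\subset B(x,r)$ has received no new sample, so it holds
at most $\kappa$ nodes. If $y\ne x$, we claim that $B(y,r')$ contains no
$z\in V_\tau$. For such a $z$ we would have
\[
 2\delta\ell\le g_e(x,y)-g_e(x,z)\le2r'\le\delta(r+\ell)/2 .
\]
Hence $\ell\le r/3$ and $r'\le r/3$, so that $z\in B(x,r)$. By \eqref{eq:R2},
the ratio $\omega=r'/r_{T'}(z)$ satisfies $\omega^3\le1+\omega$, so $\omega<2$.
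Then $y\in B(z,2r_{T'}(z))$, which was excluded. So when $y\ne x$, all nodes of
$B(y,r')$ were again drawn during the stage, within time
$\lambda T=T'/\lambda$ of $y$.

\smallskip
\emph{The output is a tip.} Fix $T'\in\{T/\lambda,\lambda^2T\}$, and consider
the samples drawn in $(\tau,\tau+\lambda T]$. Call such a sample $y$
\emph{crowded} if at least $\kappa$ others lie in $B(y,r_{T'}(y))$ and are
drawn within time $T'/\lambda$ of it.

We use the Mecke formula~\cite[Theorem 4.1]{last}. It says that the expected
number of points of a Poisson process having a given property is the integral,
against the intensity, of the probability that an added point has that
property. For an added point, the number of other samples in question is
Poisson with mean at most $2C_0/\lambda$. The expected number of crowded
samples in $B(x_*,R)$ is therefore at most
\[
 \lambda T\,\mu(B(x_*,R))\Big(\frac{2C_0}\lambda\Big)^{\kappa}
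 \le C_0\lambda^{75n+3}\Big(\frac{2C_0}\lambda\Big)^{\kappa}=O(1/\lambda).
\]
Together with the two cases above, this shows that, except with conditional
probability $O(1/\lambda)$, the output $y$ either lies outside $B(x_*,R)$ or is
an $(e+2\delta,T')$-tip.

\smallskip
\emph{Chaining the stages.} We stop with \emph{success} if escape occurs or if
$y\notin B(x_*,R)$. In the latter case, summing the first inequality of
\eqref{eq:out} over the stages gives $g_{\varepsilon/2+\delta}(x_*,y)\ge0$.
Hence
\[
 g_{\varepsilon/2}(x_*,y)\ge\delta R\ge(\lambda^4)^6r_* ,
\]
which is the gain required in \eqref{eq:step}. Failing success, we stop with
\emph{failure} if the stage was the second slow one or if $y$ is not an
$(e+2\delta,T')$-tip. Otherwise the next stage starts from $(y,T')$. Since at
most one stage has been slow, $T'\le\lambda^2T_*$, as required.

The procedure stops within $\kappa$ stages. If it did not, at least $\kappa-1$
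of them would be quick. At the end of the $(\kappa-1)$-th quick stage we would
have $T'\le\lambda^{3-\kappa}T_*=\lambda^{-75n-1}T_*$. But at that point
$r'<\ell\le2R$ and $y\in B(x_*,R)$, so
\[
 1/T'=m(y,r')\le m(x_*,3R)\le27^n\lambda^{75n}/T_* .
\]
This is impossible for $\lambda>27^n$.

The total duration is at most $\kappa\lambda^3T_*\le\lambda^4T_*$. The
probability of failure is at most $\kappa^2p^2+O(1/\lambda)$. This proves
\eqref{eq:step}.

\paragraph{Step 3: iteration}
Put $\lambda_j=\lambda_0^{4^j}$, $\varepsilon_j=2^{-j-1}c$ and $p_j=2^{-j}p_0$.
Choose $\lambda_0\ge\lambda_*$ large enough for Step~1, and such that for all
$j\ge0$,
\[
 16\kappa\lambda_j^{-2/(3n)}\le\varepsilon_j,\qquad C_*/\lambda_j\le p_j/4 .
\]
Then choose $k_0$ as in Step~1. These choices depend only on $n$, $C_0$ and
$c$. Since $\kappa^2p_j^2\le p_j/4$, Steps~1 and~2 give
$H(\lambda_j,\varepsilon_j,p_j)$ for every $j$.

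Let $\tau$ be the first time at which some node has $\varphi\ge b$. On
$\{\tau<\infty\}$, let $x$ maximize $\varphi$ over $V_\tau$. Choose $T$ so
large that $r_T(x)\le r_0$ and $x$ is the only node in $B(x,r_T(x))$. Then $x$
is an $(\varepsilon_j,T)$-tip for every $j$. Once $\lambda_j^6r_T(x)>r_0$, a
node $y$ with $g_{\varepsilon_j}(x,y)\ge\lambda_j^6r_T(x)$ cannot lie in $W$
together with $x$. Escape therefore has conditional probability at least
$1-p_j$ for all large $j$, and so it is almost sure. \qed

\subsection*{Proof of Lemma~\ref{l:euclid}}

We use Poisson arrival times and the word escape as above. Let $\alpha=1-2n/D$
and $j_0=\lceil4/c\rceil$, and fix a large time $t$. Put
\[
 \rho_i=2^{i-1}\Big(\frac{\log t}t\Big)^{1/D},\qquad
 t_0=0,\quad t_1=t,\quad t_{i+1}=t_i+j_0\,\rho_i^{-D}\log t ,
\]
for $1\le i\le I$, where $I=O(\log t)$ is the last index with $\rho_I\le r_0$.

Suppose that some node has $\varphi\ge b$ at time $t$. Round $i$ starts at time
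$t_i$ from a node that maximizes $\varphi$, and makes $j_0$ steps. Each step
moves from the current point $x$ to the next sample in $G(x,\rho_i)$. We stop
if the current point is outside $W$. The following three events have
probability $1-o(1)$ as $t\to\infty$.
\begin{enumerate}
\item[(a)] For every $i$, each step of round $i$ takes time at most
$\rho_i^{-D}\log t$. Indeed, each of the $O(\log t)$ steps violates this bound
with conditional probability at most $t^{-c}$.
\item[(b)] At least $t/2$ samples arrive by time $t$. Then (G3) holds from time
$t$ on with the threshold $k:=(t/2)^\alpha\log^2(t/2)$.
\item[(c)] For every $i$, each ball of radius $\rho_i$ centered in $W$ receives
at most $k-1$ samples during $(t_{i-1},t_{i+1}]$. Indeed, each such ball lies
in one of $O(t)$ fixed balls of radius $2\rho_i$. The count in a fixed ball is
Poisson with mean $O(\rho_i^{2n-D}\log t)=O(t^\alpha\log t)=o(k)$. It exceeds
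$k-1$ with probability $O(e^{-k})$.
\end{enumerate}

On these events, we show by induction that every point visited is a node. In
round~1, each ball used holds at most $k$ nodes by (c), counting the initial
node, so (G3) applies. If round $i-1$ has been completed, then by (G2) the
maximum of $\varphi$ over the nodes has grown by at least
$4\rho_{i-1}=2\rho_i$ between times $t_{i-1}$ and $t_i$. The balls used in
round $i$ thus contain no node of $V_{t_{i-1}}$, and (c) and (G3) apply again.

If we stop early, escape has occurred. Otherwise round $I$ raises $\varphi$ by
at least $4\rho_I>r_0$, so its last node is outside $W$. Hence the probability
that some node has $\varphi\ge b$ by time $t$ and escape never occurs is
$o(1)$. Letting $t\to\infty$ proves the lemma. \qed

\end{document}
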